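\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Sharp error bounds for gradient density estimation from a finite sample set: transversal bins in arbitrary dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a function $S$ be sampled on a uniform grid of $N^d$ points in a cube. The wave function method estimates the distribution of $\nabla S$ by the power spectrum of $\exp(iS/\tau)$, with $\tau\propto1/N$ above the aliasing threshold. For $d=1$, Gurumoorthy and Rangarajan bounded the error in the mass of a small interval of regular values by $O(1/N)$, and they left higher dimensions open. For $S\in C^{2,\alpha}$, $0\le\alpha\le1$, we prove the bound $O(N^{-(1+\alpha)/2})$ in every dimension and on every transversal bin. Transversality is a local condition on the boundary of the bin, and it includes a bound on Minkowski content. A Lipschitz Hessian therefore gives $O(1/N)$ for every $d$. For $d\ge2$ the boundary of the bin may cross caustics, and for $S\in C^{\max(3,d+1)}$ almost every translate of a convex polytope qualifies. The bound holds for the discrete time Fourier transform and for the discrete Fourier transform padded to twice its length. No padding is needed if the boundary of the bin avoids the gradients taken on the boundary of the cube. For the discrete time transform, the rate is optimal for every $\alpha$ and every $d$.
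\end{abstract}

\section{Introduction}
The gradient distribution of a function $S$ on a domain $\Omega\subset\R^d$ is the law of $\nabla S(X)$, where $X$ is uniform on $\Omega$. The masses it gives to prescribed bins are used as image descriptors, most prominently in histograms of oriented gradients \cite{DT}. The \emph{wave function method} reads these masses off the power spectrum of $\exp(iS/\tau)$ for small $\tau$. It needs one Fourier transform and no numerical differentiation.

Gurumoorthy and Rangarajan introduced the method for planar distance functions \cite{GR12}. With Corring they proved convergence for smooth functions in any dimension, when $S$ is known on all of $\Omega$ \cite{GRC}. The corresponding weak limit is also familiar in semiclassical analysis; see, for example, \cite{Werner}.

The work closest to ours is \cite{GR14}, which treats $N$ samples in one dimension. Its Theorem~7.1 says that the discrete time power spectrum gives the correct mass, up to $O(1/N)$, to a small interval that contains no critical value or boundary value of $S'$. The theorem is stated for $S\in C^2$, although its proof uses third and higher derivatives. For the discrete Fourier transform, which is what one computes, the rate is supported there by simulations. The extension to higher dimensions is posed as future work, and we know of no earlier solution.

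\subsection{Main contribution}
Sample $S$ at the centers $y_n$ of the $N^d$ cubes of side $L/N$ that tile $\Omega=[0,L]^d$. Fix $B>\max_j\max_\Omega|\partial_jS|$ and put $\tau=BL/(\pi N)$, as in \cite{GR14}. We answer four questions.
\begin{enumerate}
\item \emph{Does the bound $O(1/N)$ hold in every dimension?} It does when the Hessian of $S$ is Lipschitz and the bin is transversal in the sense of Definition~\ref{def:bin}. It is uniform over all convex bins whose boundaries keep a fixed distance from the critical and boundary values of $\nabla S$ (Theorem~\ref{thm:main}).
\item \emph{Must the bin avoid those values?} No. Its interior is unrestricted, and for $d\ge2$ its boundary may cross them transversally. If $S\in C^{\max(3,d+1)}$, almost every translate of a convex polytope or of a smooth domain qualifies, with no nondegeneracy assumption on $S$ (Corollary~\ref{cor:generic}).
\item \emph{Does the bound hold for the discrete Fourier transform?} It does after zero padding to length at least $2N$. It holds without padding if the boundary of the bin avoids $\nabla S(\partial\Omega)$, as it does in \cite{GR14}.
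\item \emph{How much smoothness is needed?} For $S\in C^{2,\alpha}$ the rate on transversal bins is $N^{-(1+\alpha)/2}$. For the discrete time transform this is optimal for each $\alpha\in[0,1]$ (Theorem~\ref{thm:sharp}). In particular, $S\in C^2$ does not give $O(1/N)$ on a prescribed interval of regular values.
\end{enumerate}

\subsection{Brief exposition of the argument}
We do not expand the Fourier transform pointwise. Instead we split the indicator function of the bin into bands of frequency $\lambda=1,2,4,\dots$. The band $\lambda$ only compares samples at distance about $\lambda/N$. If $\lambda\ll\sqrt N$, the resulting difference quotients are close to the gradient, so the true and estimated contributions nearly agree. If $\lambda\gg\sqrt N$, both contributions are small because of oscillation. The errors form geometric series, and no logarithm is lost.

For each band we smooth $S$ at a scale that depends on $\lambda$. The cost of smoothing is estimated by a local $\ell^2$ argument that uses only two derivatives. This is why the smoothness assumption does not grow with $d$.

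\subsection{Significance and related work}
For smooth functions of one variable our exponent is that of \cite{GR14}, and it cannot be improved. The gain lies in the dimension, the class of bins, the transform used, and the exact dependence on smoothness.

Several ingredients come from elsewhere. The midpoint form of the autocorrelation appears, as an informal argument, in \cite[Section~4]{GRC}. Passing from band-limited functions to a sharp cutoff by positivity is the Tauberian method used by H\"ormander \cite{Hormander} and, for Kuznecov sums, by Zelditch \cite{Zelditch}. Colzani, Gigante and Travaglini \cite{CGT} use Minkowski content in the same way in discrepancy theory. Smoothing at a scale tied to the semiclassical parameter is standard for Weyl laws with rough coefficients \cite{Ivrii,Mikkelsen}. In the related setting of one-dimensional quantum walks, Hinrichs and Mittenb\"uhler \cite{HM} obtain a slower rate for the whole distribution function, governed by the wavefront.

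\begin{table}[ht]
\centering
\caption{Principal symbols.}
\begin{tabular}{|l|l|}
\hline
$\mu$ & True distribution of $\nabla S$.\\
$\nu_N,\ \nu_{N,M}$ & Its estimates by the discrete time transform and the transform of length $M$.\\
$\Delta_N$ & The rate $N^{-(1+\alpha)/2}$.\\
$\C$ & Critical and boundary values of $\nabla S$.\\
$\lambda,\ h,\ \Lambda$ & Frequency of a band, $h=\lambda/N$ and $\Lambda=\lambda/\sqrt N$.\\
$T=S_\epsilon$ & The function $S$ smoothed at scale $\epsilon$.\\
\hline
\end{tabular}
\end{table}

\section{Nature of the function $S$ and of the bins}
Replacing $S(x)$ by $\pi S(Lx)/(BL)$, and rescaling the bins, we may take
\[
\Omega=[0,1]^d,\qquad \tau=1/N,\qquad \nabla S(\Omega)\subset(-\pi,\pi)^d .
\]
We do so throughout. For $0\le\alpha\le1$, the condition $S\in C^{2,\alpha}$ means that $S$ extends to a real, compactly supported $C^2$ function on $\R^d$ with $\alpha$-H\"older second derivatives. We fix such an extension. Thus $\alpha=0$ means $C^2$, and $\alpha=1$ means a Lipschitz Hessian.

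A \emph{bin} is a Borel set $A\subset[-\pi,\pi)^d$. Writing $|\cdot|$ for Lebesgue measure, put
\[
\mu(A)=|\{x\in\Omega:\nabla S(x)\in A\}|,\qquad
\C=\nabla S\big(\partial\Omega\cup\{x\in\Omega:\det\nabla^2S(x)=0\}\big).
\]
When the gradient has a density, $\mu(A)$ is its integral over $A$. For $E\subset\R^m$ let $(\partial E)^t$ be the closed $t$-neighborhood of $\partial E$, and define the Minkowski bound
\[
\mathcal M(E)=\sup_{0<t\le1}|(\partial E)^t|/t .
\]
It is uniformly bounded over the convex subsets of a fixed cube. The cube $\Omega$ is the disjoint union of its open faces, among which we count its interior and its vertices. The face through $x$ is obtained by varying those coordinates for which $0<x_j<1$.

\begin{definition}\label{def:bin}
A \emph{chart} at $u_0\in\nabla S(\Omega)$ is a $C^\infty$ map $\gamma$ from a neighborhood of $u_0$ to $\R^m$, $1\le m\le d$, with the following property. At every $x\in\Omega$ with $\nabla S(x)=u_0$, the derivative of $\gamma\circ\nabla S$ along the face through $x$ has rank $m$.

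A bin $A$ is \emph{transversal} if, near each $u_0\in\partial A\cap\nabla S(\Omega)$, it coincides with $\gamma^{-1}(E)$ for a chart $\gamma$ at $u_0$ and a Borel set $E$ with $\mathcal M(E)<\infty$.
\end{definition}

At points of $\nabla S(\Omega)\setminus\C$ the identity is a chart. Hence every bin with $\partial A\cap\C=\emptyset$ and $\mathcal M(A)<\infty$ is transversal. For $d=1$ this covers every interval whose two endpoints lie outside $\C$. Where $\partial A$ is a smooth hypersurface with normal $\mathbf n$, it suffices that $\nabla^2S(x)\mathbf n$ have a nonzero component along the face through $x$. The Hessian may then be singular.

For a chart $\gamma$ at $u_0$, let $\mathcal V$ be the row space of $D\gamma(u_0)$, and put $\Gamma_t=\{\xi:\dist(\xi,\mathcal V)\le t|\xi|\}$. Functions supported in $(-\pi,\pi)^d$ are extended periodically, and we write $f(u)\sim\sum_{k\in\Z^d}\hat f(k)e^{ik\cdot u}$. All lemmas are proved in Appendix~\ref{app}.

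\begin{lemma}[Neighborhood Lemma]\label{lem:nbhd}
Let $\gamma$ be a chart at $u_0$. There are an open ball $W\ni u_0$ with closure in $(-\pi,\pi)^d$, a smooth Lipschitz extension of $\gamma|_W$ to $\R^d$, constants $\sigma,c>0$, finitely many open cubes $Q_i$, and real smooth functions $\chi_i\in C_c^\infty(\frac12Q_i)$ and $\chi_*$ such that the following hold.
\begin{enumerate}
\item Each $Q=Q_i$ is a product $Q'\times Q''$ for a splitting $x=(x',x'')\in\R^{d'}\times\R^{d''}$ of the coordinates, with $Q'\subset(0,1)^{d'}$. There are a $d'\times d$ matrix $H$ and $\kappa>0$ with $|H\xi|\ge4\kappa|\xi|$ on $\Gamma_{3\sigma}$ and $\|\partial_{x'}\nabla S-H\|\le\kappa$ on $Q$.
\item For all $v\in\R^d$, $x''\in Q''$ and Borel sets $Y\subset\R^m$,
\[
|\{x'\in Q':\gamma(\nabla S(x)-v)\in Y\}|\le C|Y|.
\]
\item If $\theta\in C_c^\infty(W)$ and $f=\theta\,\one_E(\gamma)$, then $|\hat f(k)|\le C_{\theta,j}|k|^{-j}$ for all $j$ and all $k\notin\Gamma_\sigma$, uniformly in the Borel set $E$.
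\item $\chi_*=1$ within distance $c$ of the support of $\chi_0:=1-\sum_{i\ge1}\chi_i$, and $\chi_*(x)=0$ whenever $x\in\Omega$ and $\nabla S(x)\in W$. If $u_0\notin\nabla S(\partial\Omega)$, then $\partial\Omega\subset\supp\chi_0$.
\end{enumerate}
\end{lemma}

Here $tQ$ is the concentric cube with $t$ times the side. The case $d''=0$ is allowed; sums and integrals over $x''$ then consist of one term. The lemma remains true if $W$ or $c$ is made smaller.

\section{The Fourier transform and its discrete version}
Put $y_n=(n+(\frac12,\dots,\frac12))/N$ for $n\in\Z^d$. A function of $x$ is identified with the sequence of its values at the $y_n$. For real $T$ let $\psi_T=\one_\Omega e^{iNT}$, and write $\psi=\psi_S$. The scaled power spectrum is
\[
P_N(u)=(2\pi N)^{-d}|\hat\psi(u)|^2,\qquad \hat\psi(u)=\sum_n\psi(n)e^{-in\cdot u}.
\]
It defines the probability measures
\[
\nu_N(A)=\int_AP_N(u)\,du,\qquad
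\nu_{N,M}(A)=\Big(\frac{2\pi}M\Big)^d\sum_{u\in A\cap\frac{2\pi}M\Z^d}P_N(u)\quad(M\ge N).
\]
The second is computed by a discrete Fourier transform of length $M$ in each coordinate. For $d=1$, $\nu_N$ is the measure in \cite[Theorem~7.1]{GR14} and $\nu_{N,N}$ is the one in the simulations there. We write $\nu(g)=\int g\,d\nu$.

Inner products and $\ell^p$ norms of sequences carry the weight $N^{-d}$, so that $\|\psi\|_2=1$. Let $g(D)v(n)=\sum_k\hat g(k)v(n+k)$. This operator multiplies $\hat v$ by $g$, so its $\ell^2$ norm is at most $\|g\|_\infty$. If $\hat g$ is summable, orthogonality gives
\begin{equation}\label{eq:auto}
\nu_N(g)=\langle g(D)\psi,\psi\rangle,\qquad
\nu_{N,M}(g)=\sum_{l\in\Z^d}\langle g(D)\psi(\cdot+Ml),\psi\rangle .
\end{equation}

\begin{lemma}[Smooth Symbol Lemma]\label{lem:smooth}
Let $\|g\|_*=\sum_k(1+|k|^2)|\hat g(k)|$, and let $b$ be a fixed real smooth function. Then
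\begin{align*}
\|g(D)(b\psi)-g(\nabla S)b\psi\|_p&\le C\|g\|_*N^{-1/p}\qquad(p=1,2),\\
\Big|\langle g(D)\psi,b\psi\rangle-\int_\Omega b\,g(\nabla S)\,dx\Big|&\le C\|g\|_*/N .
\end{align*}
Moreover $|\nu(g)-\mu(g)|\le C\|g\|_*/N$ for $\nu=\nu_N$ and for every $\nu=\nu_{N,M}$.
\end{lemma}

We shall also need a midpoint formula. Let $X_k$ be the set of centers of the cubes of side $1/N$ that tile
\[
\Omega_k=\prod_{j=1}^d\Big[\frac{|k_j|}{2N},\,1-\frac{|k_j|}{2N}\Big].
\]
These are exactly the midpoints of the pairs $y_n,y_{n+k}\in\Omega$. Let $F$ be a real trigonometric polynomial of degree less than $N$, and let $\chi$ be real. Since $F(D)$ is self-adjoint,
\begin{equation}\label{eq:mid}
\mathcal N_T:=\re\langle F(D)\psi_T,\chi\psi_T\rangle
=\sum_k\hat F(k)\,N^{-d}\sum_{x\in X_k}a(x,k)e^{i\Phi(x,k)},
\end{equation}
where
\[
a(x,\xi)=\tfrac12\Big[\chi\big(x+\tfrac\xi{2N}\big)+\chi\big(x-\tfrac\xi{2N}\big)\Big],\qquad
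\Phi(x,\xi)=N\Big[T\big(x+\tfrac\xi{2N}\big)-T\big(x-\tfrac\xi{2N}\big)\Big].
\]

\section{Decomposition of a bin into frequency bands}\label{sec:bands}
Let $S_\epsilon$ be the mollification of $S$ at scale $\epsilon\le1$ by a real $C_c^\infty$ kernel of integral one whose moments of orders one and two vanish. Then $\nabla^2S_\epsilon\to\nabla^2S$ uniformly as $\epsilon\to0$, and Taylor's formula gives
\begin{equation}\label{eq:moll}
|\partial^\beta(S_\epsilon-S)|\le C\epsilon^{2+\alpha-|\beta|}\ \ (|\beta|\le2),\qquad
|\partial^\beta S_\epsilon|\le C_\beta\epsilon^{2+\alpha-|\beta|}\ \ (|\beta|\ge3).
\end{equation}

In Sections~\ref{sec:bands}--\ref{sec:eval} we fix a chart and the objects of Lemma~\ref{lem:nbhd}. We decrease $c$ until it is less than $1/100$ of the side of each $Q_i$ and $2c\|\nabla^2S_\epsilon\|_\infty\le1$ for all $\epsilon$. Fix $\theta,\theta_1\in C_c^\infty(W)$ with values in $[0,1]$ and $\theta_1=1$ near $\supp\theta$. Let $1\le R\le cN$, and let $E$ be a Borel set with
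\begin{equation}\label{eq:E}
|(\partial E)^t|\le\mathfrak m\,(t+1/R)\qquad(0<t\le\tfrac12).
\end{equation}
Constants may depend on $S$, the chart, the cutoffs and $\mathfrak m$. They do not otherwise depend on $E$, nor on $N$, $M$, $R$ or the band. We may assume that $N$ is large.

Put $f=\theta\,\one_E(\gamma)$ and $\rho(u)=\dist(\gamma(u),\partial E)$, and let $\ell$ be the Lipschitz constant of $\gamma$. For $u\in[-\pi,\pi]^d$ and $v\in\R^d$,
\begin{equation}\label{eq:modulus}
|f(u-v)-f(u)|\le C|v|+\theta(u)\one\{\rho(u)\le\ell|v|\}.
\end{equation}
For small $v$ this holds because $\one_E$ is constant on a segment that misses $\partial E$. For all other $v$ the first term suffices.

Define $w_r=(1+\rho/r)^{-2}+r$. By Lemma~\ref{lem:nbhd}(2) and \eqref{eq:E}, the set of $x'\in Q'$ with $\rho(\nabla S(x)-v)\le t$ has measure at most $C(t+1/R)$. Integrating over the level sets, we obtain
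\begin{equation}\label{eq:weight}
\int_{Q'}w_r(\nabla S(x)-v)\,dx'\le Cr\qquad\big(r\ge\tfrac1{2R},\ v\in\R^d,\ x''\in Q''\big).
\end{equation}

Fix an even Schwartz function $K\ge0$ of integral one whose Fourier transform $\hat K$ is supported in the unit ball. Put $K_R(v)=R^dK(Rv)$ and $f_R=f*K_R$. Next take a dyadic radial cutoff times an angular cutoff. This gives an even smooth $\zeta\ge0$, supported in $\{\frac12\le|\xi|\le2\}\cap\Gamma_{2\sigma}$, for which $\sum_{\lambda=1,2,4,\dots}\zeta(\xi/\lambda)$ is at most one and equals one when $\xi\in\Gamma_\sigma$ and $|\xi|\ge1$. The \emph{bands} of $f_R$ are the real polynomials $F_\lambda$ with
\[
\hat F_\lambda(k)=\hat f(k)\hat K(k/R)\zeta(k/\lambda),\qquad \lambda\le2R .
\]
Lemma~\ref{lem:nbhd}(3) gives
\begin{equation}\label{eq:rest}
\Big\|f_R-\sum_\lambda F_\lambda\Big\|_*\le C .
\end{equation}

Fix a cube $Q=Q_i$, its cutoff $\chi=\chi_i$, and a band $F=F_\lambda$. For periodic $G$ define the translation invariant seminorm
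\[
[G]=\sup_{v\in\R^d,\ x''\in Q''}\int_{Q'}|G(\nabla S(x)-v)|\,dx' .
\]
The band $F$ is the convolution of $f$ with a kernel of mean zero bounded by $C_j\lambda^d(1+\lambda|v|)^{-j}$ for every $j$. Hence \eqref{eq:modulus} and \eqref{eq:weight} give
\begin{equation}\label{eq:F}
|F|\le Cw_{1/\lambda}\ \text{ on }[-\pi,\pi]^d,\qquad [F]\le C/\lambda .
\end{equation}
For the second bound, note that $\nabla S(Q)-v$ meets a bounded number of period cells.

Let $\mathcal K=\{\frac14\le|\xi|\le4\}\cap\Gamma_{3\sigma}$. From now on $G$ denotes a trigonometric polynomial with frequencies in $\lambda\supp\zeta$.

\begin{lemma}[Kernel Lemma]\label{lem:kernel}
Let $x''\in Q''$ and $Z\ge1$. Suppose that $|\partial_\xi^\beta q(x',\xi)|\le\omega(Z/\lambda)^{|\beta|}$ on $Q'\times\lambda\mathcal K$ for $|\beta|\le d+1$. Then
\[
\int_{Q'}\Big|\sum_k\hat G(k)e^{ik\cdot\nabla S(x)}q(x',k)\Big|\,dx'\le C\omega Z^{d+1}[G].
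\]
In particular $[\partial_jG]\le C\lambda[G]$.
\end{lemma}

\begin{lemma}[Decay Lemma]\label{lem:decay}
The function $J_0(G,x'')=\int\chi(x)G(\nabla S(x))\,dx'$ satisfies
\[
|J_0(G,x'')|+\lambda^{-1}|\nabla_{x''}J_0(G,x'')|\le C\lambda^{-\alpha}[G].
\]
\end{lemma}

\section{Bounds on the smoothing and aliasing errors}
Write $\Delta_N=N^{-(1+\alpha)/2}$, $h=\lambda/N$ and $\Lambda=\lambda/\sqrt N$. For the band $F=F_\lambda$ we use
\[
T=S_\epsilon,\qquad
\epsilon=\begin{cases}h+N^{-3/4},&\Lambda\le1,\\ \Lambda^{1/4}/\lambda=N^{-1/2}\Lambda^{-3/4},&\Lambda>1.\end{cases}
\]
In both cases $N\epsilon\ge N^{1/8}$. With $r=\max(h,1/\lambda)$ we also have $r\ge N^{-1/2}$ and $\epsilon\le2r$.

\begin{lemma}[Localization Lemma]\label{lem:local}
If $b\in\{1,\chi\}$ and $T_1\in\{S,T\}$, then $\|\one_{\Omega\cap\frac34Q}\,F(D)(b\psi_{T_1})\|_1\le Cr$.
\end{lemma}

The smoothing error is
\[
\mathcal N_S-\mathcal N_T=\re\langle F(D)\psi,\chi(\psi-\psi_T)\rangle+\re\langle\psi-\psi_T,F(D)(\chi\psi_T)\rangle .
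\]
Only points of $\Omega\cap\frac34Q$ contribute, and $|\psi-\psi_T|\le CN\epsilon^{2+\alpha}$. Therefore
\begin{equation}\label{eq:smoothing}
|\mathcal N_S-\mathcal N_T|\le CN\epsilon^{2+\alpha}r\le C\Delta_N
\begin{cases}\Lambda+1/\lambda,&\Lambda\le1,\\ \Lambda^{-1/2},&\Lambda>1.\end{cases}
\end{equation}
Indeed, in the first case $N\epsilon^{2+\alpha}r\le C(h^{1+\alpha}+N^{-1/2-3\alpha/4}/\lambda)$. In the second it equals $\Delta_N\Lambda^{-1/2-3\alpha/4}$.

We turn to the aliasing error in \eqref{eq:mid}. If $|\xi|\le4\lambda$ and $x\in\supp a(\cdot,\xi)$, the segment with endpoints $x\pm\xi/(2N)$ lies in $Q$. Since $Q'\subset(0,1)^{d'}$, the sum over $x'$ in \eqref{eq:mid} may be extended to a whole translate of $N^{-1}\Z^{d'}$. Poisson summation turns this sum, with its weight $N^{-d'}$, into
\[
\sum_{l\in\Z^{d'}}\pm\int a(x,k)\,e^{i\Phi(x,k)-2\pi iNl\cdot x'}\,dx',
\]
with a plus sign for $l=0$. We have $\Phi=\int_{-1/2}^{1/2}k\cdot\nabla T(x+tk/N)\,dt$ and $|k|\le R\le cN$. So $|\nabla_{x'}\Phi|\le N$ and $|\partial_{x'}^\beta\Phi|\le C_\beta N\epsilon^{1-|\beta|}$ for $|\beta|\ge1$. Integrating by parts $j$ times shows that a term with $l\ne0$ is $O((N\epsilon|l|)^{-j})$. As $N\epsilon\ge N^{1/8}$ and $|\hat F|\le1$, all these terms together contribute $O(N^{-2})$. The terms with $l=0$ lead us to define
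\[
J(G,x'')=\sum_k\hat G(k)\int a(x,k)e^{i\Phi(x,k)}\,dx',
\]
which vanishes for $x''\notin Q''$.

The remaining sum over $x''$ sees the boundary of $\Omega$. Its lattice depends only on the parity $p\in\{0,1\}^{d''}$ of $k''$. For almost every $z\in[0,1]^{d''}$, let $z_p$ be the nearest point of this lattice. Let $F_{p,z}$ be the part of $F$ whose frequencies satisfy $k''\equiv p\pmod 2$ and $|k''_j|\le2N\min(z_j,1-z_j)$ for all $j$. The description of $X_k$ as a set of cell centers gives
\begin{equation}\label{eq:slices}
\mathcal N_T=\int_{[0,1]^{d''}}\sum_pJ(F_{p,z},z_p)\,dz+O(N^{-2}).
\end{equation}

Let $\mathcal L$ be the set of $z$ within distance $h$ of the boundary of $[0,1]^{d''}$. It is empty if $d''=0$, and $|\mathcal L|\le Ch$. Outside $\mathcal L$ the inequalities on $k''$ are vacuous, so $\sum_pF_{p,z}=F$ there. Selecting a parity is a signed average of translations. Truncating one coordinate is convolution with a Dirichlet kernel of degree at most $2\lambda$, whose $L^1$ norm is $O(\log2\lambda)$. By \eqref{eq:F},
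\begin{equation}\label{eq:Fpz}
[F_{p,z}]\le C/\lambda\ \ (z\notin\mathcal L),\qquad
[F_{p,z}]\le C(\log2\lambda)^d/\lambda\ \ (z\in\mathcal L).
\end{equation}
Consequently
\begin{equation}\label{eq:Fint}
\int\sum_p[F_{p,z}]\,dz\le C\big(\lambda^{-1}+N^{-1}\log^dN\big)\le C\max(\lambda^{-1},N^{-1/2}).
\end{equation}

\section{Evaluation of the frequency bands}\label{sec:eval}
\begin{proposition}\label{prop:band}
For every cube $Q_i$ and every band $F=F_\lambda$,
\[
\Big|\mathcal N_S-\int_\Omega\chi F(\nabla S)\,dx\Big|\le C\Delta_N\big(\min(\Lambda,\Lambda^{-1})^{1/2}+\lambda^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:smoothing} we may replace $\mathcal N_S$ by the integral in \eqref{eq:slices}. Also $\int_\Omega\chi F(\nabla S)=\int J_0(F,z)\,dz$, where $z$ ranges over $[0,1]^{d''}$. Put $\Psi(x,\xi)=\Phi(x,\xi)-\xi\cdot\nabla S(x)$.

\smallskip\noindent\textbf{Case (i): $\Lambda\le1$.}
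The function $\Phi-\xi\cdot\nabla T$ vanishes to third order at $\xi=0$. Since $h\le\epsilon$, its $\xi$-derivatives of order $j\ge3$ are
\[
O(N^{1-j}\epsilon^{2+\alpha-j})=O(\lambda^{1-j}\epsilon^{1+\alpha}).
\]
Taylor's formula and $|\nabla T-\nabla S|\le C\epsilon^{1+\alpha}$ then give $|\partial_\xi^\beta\Psi|\le C\lambda^{1-|\beta|}\epsilon^{1+\alpha}$ for $|\xi|\le4\lambda$ and all $\beta$. As $a$ is even in $\xi$, we also have $|\partial_\xi^\beta(a-\chi)|\le Ch^2\lambda^{-|\beta|}$. Finally $\lambda\epsilon\le2$. So Lemma~\ref{lem:kernel} applies to $q=ae^{i\Psi}-\chi$ with $Z=1$, and
\[
|J(G,x'')-J_0(G,x'')|\le C\lambda\epsilon^{1+\alpha}[G].
\]
By \eqref{eq:Fint}, replacing $J$ by $J_0$ in \eqref{eq:slices} costs at most
\[
C\epsilon^{1+\alpha}\le C\Delta_N(\Lambda+N^{-1/4})\le C\Delta_N\Lambda^{1/2}.
\]

Now compare $\sum_pJ_0(F_{p,z},z_p)$ with $J_0(F,z)$, using Lemma~\ref{lem:decay} and \eqref{eq:Fpz}. For $z\notin\mathcal L$ they differ by at most $C\lambda^{-\alpha}/N$, because $|z-z_p|\le C/N$. For $z\in\mathcal L$ each is at most $C\lambda^{-1-\alpha}(\log2\lambda)^d$. Since $\lambda\le\sqrt N$, the integrated difference is at most
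\[
CN^{-1}\lambda^{-\alpha}(\log2\lambda)^d\le C\Delta_N\lambda^{-1}(\log2\lambda)^d\le C\Delta_N\lambda^{-1/2}.
\]

\smallskip\noindent\textbf{Case (ii): $\Lambda>1$.}
Lemma~\ref{lem:decay} gives $|\int_\Omega\chi F(\nabla S)|\le C\lambda^{-1-\alpha}\le C\Delta_N/\Lambda$. It remains to bound $J$. Here $1/\lambda\le\epsilon\le N^{-1/2}\le h$, and so $1/(N\epsilon)\le h$.

For large $N$ we have $\|\partial_{x'}\nabla T-H\|\le2\kappa$ on $Q$. On the support of $a$, and for $\xi\in\lambda\mathcal K$, the vector
\[
\nabla_{x'}\Phi=\int_{-1/2}^{1/2}(\partial_{x'}\nabla T)(x+t\xi/N)\,\xi\,dt
\]
therefore has length between $\kappa\lambda/2$ and $C\lambda$. A $\xi$-derivative of this integral costs a factor $1/\lambda$ or $1/(N\epsilon)$. Hence, by \eqref{eq:moll}, the field $V=\nabla_{x'}\Phi/|\nabla_{x'}\Phi|^2$ satisfies
\[
\lambda|\partial_{x'}^{\beta'}\partial_\xi^\beta V|+|\partial_{x'}^{\beta'}\partial_\xi^\beta a|\le Ch^{|\beta|}
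\begin{cases}1,&\beta'=0,\\ \epsilon^{\alpha-|\beta'|},&\beta'\ne0.\end{cases}
\]
Integrate by parts $j\ge1$ times in $x'$. This replaces $a=a_0$ by $a_j=i\operatorname{div}_{x'}(a_{j-1}V)$. Each term of $a_j$ has $j$ factors $V$ and carries $j$ derivatives in $x'$. Thus
\[
|\partial_\xi^\beta a_j|\le C\epsilon^\alpha(\lambda\epsilon)^{-j}h^{|\beta|}=C\epsilon^\alpha\Lambda^{-j/4}h^{|\beta|}.
\]
Next, $|\nabla_\xi\Psi|\le C(h+\epsilon)\le Ch$. For $|\beta|\ge2$ we have $|\partial_\xi^\beta\Psi|\le CN^{-1}(N\epsilon)^{2-|\beta|}\le Ch^{|\beta|}$. Apply Lemma~\ref{lem:kernel} to $q=a_je^{i\Psi}$, with $Z=\lambda h=\Lambda^2$ and $j=8(d+2)$. It gives
\[
|J(G,x'')|\le C\epsilon^\alpha\Lambda^{-2}[G].
\]
By \eqref{eq:Fint}, the integral in \eqref{eq:slices} is at most $C\epsilon^\alpha\Lambda^{-2}N^{-1/2}\le C\Delta_N\Lambda^{-2}$.
\end{proof}

\begin{proposition}\label{prop:limited}
Let $\nu=\nu_N$, or $\nu=\nu_{N,M}$ with $M\ge2N$. If $u_0\notin\nabla S(\partial\Omega)$, allow every $M\ge N$. Then
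\[
|\nu(f_R)-\mu(f_R)|\le C(\Delta_N+1/R).
\]
\end{proposition}

\begin{proof}
Write $\nu_N(f_R)=\sum_{i\ge0}\re\langle f_R(D)\psi,\chi_i\psi\rangle$. For $i\ge1$, sum Proposition~\ref{prop:band} over the dyadic $\lambda$, and apply Lemma~\ref{lem:smooth} to the remainder \eqref{eq:rest}. The $i$th term is then $\int_\Omega\chi_if_R(\nabla S)+O(\Delta_N)$.

Consider $i=0$. We have $f_R=\theta_1^2f_R+O(1/R)$ uniformly, and $\chi_*\theta_1(\nabla S)=\chi_0\theta_1(\nabla S)=0$ on $\Omega$. So $\int_\Omega\chi_0f_R(\nabla S)=O(1/R)$. By Lemma~\ref{lem:smooth}, both $\theta_1(D)(\chi_*\psi)$ and $\theta_1(D)(\chi_0\psi)$ have $\ell^2$ norm $O(N^{-1/2})$. It follows that
\begin{equation}\label{eq:far}
|\langle f_R(D)v_1,v_2\rangle|\le\|\theta_1(D)v_1\|_2\|\theta_1(D)v_2\|_2+C/R\le C/R
\end{equation}
whenever $v_1,v_2$ are translates of $\chi_*\psi$ or $\chi_0\psi$. The frequencies of $f_R$ satisfy $|k|\le cN$, so
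\[
\langle f_R(D)\psi,\chi_0\psi\rangle=\langle f_R(D)(\chi_*\psi),\chi_0\psi\rangle=O(1/R).
\]
This proves the claim for $\nu_N$.

For $M\ge2N$, the terms with $l\neq0$ in \eqref{eq:auto} vanish. For $M\ge N$, only those with $\max_j|l_j|=1$ survive, and they involve only samples within distance $c$ of $\partial\Omega$. If $u_0\notin\nabla S(\partial\Omega)$, Lemma~\ref{lem:nbhd}(4) lets us replace $\psi$ by $\chi_*\psi$ in these terms. Then \eqref{eq:far} applies.
\end{proof}

\section{Approximation error of the wave function method}
\begin{theorem}\label{thm:main}
Let $d\ge1$ and $0\le\alpha\le1$, and let $S\in C^{2,\alpha}$ satisfy $\nabla S(\Omega)\subset(-\pi,\pi)^d$. The bound
\begin{equation}\label{eq:main}
|\nu(A)-\mu(A)|\le C\,N^{-(1+\alpha)/2}
\end{equation}
holds, with $C$ independent of $N$ and $M$, in each of the following situations.
\begin{enumerate}
\item[(a)] The bin $A$ is transversal, and $\nu=\nu_N$ or $\nu=\nu_{N,M}$ with $M\ge2N$.
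\item[(b)] The bin $A$ is transversal, $\partial A\cap\nabla S(\partial\Omega)=\emptyset$, and $\nu=\nu_{N,M}$ with $M\ge N$.
\item[(c)] The bin satisfies $\dist(\partial A,\C)\ge\eta>0$ and $\mathcal M(A)\le\mathfrak m$, and $\nu=\nu_N$ or $\nu=\nu_{N,M}$ with $M\ge N$. Here $C$ depends on $A$ only through $\eta$ and $\mathfrak m$. For convex $A$ it depends on $A$ only through $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove a local estimate. Fix a chart and $\theta,\theta_1$ as in Section~\ref{sec:bands}, and let $\nu$ be as in Proposition~\ref{prop:limited}. We claim that
\begin{equation}\label{eq:localthm}
|\nu(f)-\mu(f)|\le C\Delta_N\qquad\text{for }f=\theta\,\one_E(\gamma),\quad\mathcal M(E)\le\mathfrak m .
\end{equation}
The main step is to show that the sets $Y_t=\{u\in\supp\theta:\rho(u)\le t\}$ satisfy
\begin{equation}\label{eq:tube}
(\nu+\mu)(Y_t)\le C(t+\Delta_N)\qquad(t>0).
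\end{equation}
By monotonicity, and because the total mass is bounded, we may assume $1/(cN)\le t\le t_0$ for a small constant $t_0$.

Put $E'=(\partial E)^{(1+\ell)t}$ and $g=(\theta_1\one_{E'}(\gamma))*K_{1/t}$. For $s\le\frac12$, the set $(\partial E')^s$ lies in $(\partial E)^{s+(1+\ell)t}$. So $E'$ satisfies \eqref{eq:E} with $R=1/t$ and constant $(1+\ell)\mathfrak m$. Proposition~\ref{prop:limited}, with $\theta_1$ in place of $\theta$, gives
\[
\nu(g)\le\mu(g)+C(t+\Delta_N).
\]
The decay of $K$ shows that $g\le Cw_t$ on $W$ and $g\le Ct$ on the rest of $[-\pi,\pi]^d$. Points of $\Omega$ with $\nabla S(x)\in W$ lie in $\bigcup Q_i$, by Lemma~\ref{lem:nbhd}(4). Hence \eqref{eq:weight} gives $\mu(g)\le Ct$. Finally, if $u\in Y_t$ and $|v|\le t$, then $\theta_1(u-v)=1$ and $\gamma(u-v)\in E'$. Since $K\ge0$, it follows that $g\ge c_K\one_{Y_t}$, where $c_K=\int_{|v|\le1}K>0$. This proves \eqref{eq:tube}.

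Now take $R=cN$. By \eqref{eq:modulus} and \eqref{eq:tube},
\[
(\nu+\mu)(|f-f_R|)\le C\int K_R(v)(|v|+\Delta_N)\,dv\le C\Delta_N .
\]
Together with Proposition~\ref{prop:limited}, this proves \eqref{eq:localthm}.

To prove (a) and (b), cover $\nabla S(\Omega)$ by finitely many balls in $(-\pi,\pi)^d$ of two kinds. On a ball of the first kind, $\one_A$ is constant. A ball of the second kind is the ball $W$ of a chart at a point of $\partial A$, taken so small that $A\cap W=\gamma^{-1}(E)\cap W$. Choose smooth $\theta^{(j)}\ge0$ supported in these balls, whose sum is at most one and equals one on $\nabla S(\Omega)$. Then $(\nu-\mu)(\theta^{(j)}\one_A)=O(\Delta_N)$, by Lemma~\ref{lem:smooth} for the first kind and by \eqref{eq:localthm} for the second. The function $\theta^{(0)}=1-\sum_{j\ge1}\theta^{(j)}$ has $\mu(\theta^{(0)})=0$. So Lemma~\ref{lem:smooth} gives $0\le\nu(\theta^{(0)}\one_A)\le\nu(\theta^{(0)})\le C/N$. Summing over $j$ proves \eqref{eq:main}.

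For (c), use balls of radius less than $\eta$ about the points of $\C$. At all other points of $\nabla S(\Omega)$ use the identity chart and $E=A$. This cover and its partition of unity do not depend on $A$.
\end{proof}

\begin{corollary}\label{cor:generic}
Let $S\in C^{\max(3,d+1)}$ satisfy $\nabla S(\Omega)\subset(-\pi,\pi)^d$. Let $A$ be a convex polytope with nonempty interior or a compact domain with $C^\infty$ boundary. For almost every $v$ with $A+v\subset(-\pi,\pi)^d$, the bin $A+v$ is transversal, and so
\[
|\nu(A+v)-\mu(A+v)|\le C_v/N\qquad\text{for $\nu=\nu_N$ and for $\nu=\nu_{N,M}$, $M\ge2N$.}
\]
\end{corollary}

\begin{proof}
Let $\Sigma$ be an open face of $\Omega$. Let $\Pi$ be an open proper face of the polytope, or $\Pi=\partial A$ in the smooth case. The map $(x,p)\mapsto\nabla S(x)-p$ on $\Sigma\times\Pi$ is $C^d$, and its domain has dimension at most $2d-1$. By Sard's theorem \cite{Sard}, the critical values of a $C^r$ map from an $n$-manifold to $\R^d$ form a null set if $r\ge\max(1,n-d+1)$. So almost every $v$ is a regular value of all these maps. For such $v$,
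\[
\nabla^2S(x)\,T_x\Sigma+T_p\Pi=\R^d\qquad\text{whenever }\nabla S(x)=p+v .
\]
Near $p+v$ we have $A+v=\gamma^{-1}(E)$ with $E$ bounded and convex, where $\gamma$ is a linear surjection or a defining function and $\ker D\gamma(p+v)=T_p\Pi$. The displayed identity says that $\gamma$ is a chart. Apply Theorem~\ref{thm:main}(a) with $\alpha=1$.
\end{proof}

\section{Sharpness of the bounds}
Let $\mathcal U$ be the open subset of $C^{2,\alpha}[0,1]$ defined by
\[
1<S''<3,\qquad -2<S'(0)<-\tfrac12,\qquad \tfrac12<S'(1)<2 .
\]
It contains $(x-\frac12)^2$. For $S\in\mathcal U$ the set $\C$ misses $[-\frac12,\frac12]$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Let $d=1$, $0\le\alpha\le1$ and $0<\omega_N=o(N^{-(1+\alpha)/2})$. Fix $A=[u_-,u_+]\subset[-\frac12,\frac12]$ with $u_-<u_+$. For all $S$ in a dense $G_\delta$ subset of $\mathcal U$,
\[
\limsup_{N\to\infty}|\nu_N(A)-\mu(A)|/\omega_N=\infty .
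\]
\item[(b)] Let $d\ge1$, and let $S\in C^2$ be any function with $\nabla S(\Omega)\subset(-\pi,\pi)^d$. Let $I\subset(-\pi,\pi)$ be a closed interval of positive length disjoint from $\partial_1S(\Omega)$. Then $A=I\times[-\pi,\pi)^{d-1}$ has $\mu(A)=0$ and $\liminf N\nu_N(A)>0$.
\end{enumerate}
\end{theorem}

Part (a) extends to every dimension. The function $S(x_1)$ and the bin $A\times[-\pi,\pi)^{d-1}$ have the same error, and this bin is transversal with the chart $\gamma(u)=u_1$.

\begin{proof}
(a) For each $N$ the error depends continuously on $S\in\mathcal U$. So the set of $S$ with $|\nu_N(A)-\mu(A)|\le j\omega_N$ for all $N$ is closed in $\mathcal U$. By Baire's theorem it suffices to show, for each integer $j$, that this set contains no ball.

Suppose it contains a ball about $S$, and let $S'(x_-)=u_-$. Choose a real $g\in C_c^\infty(-1,1)$ with $g'(0)=1$, and put
\[
\tilde S(x)=S(x)+t\epsilon^{2+\alpha}g\Big(\frac{x-x_-}\epsilon\Big),\qquad \epsilon=\eta N^{-1/2},\quad 0<\eta\le1 .
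\]
For a small fixed $t>0$, every such $\tilde S$ lies in the ball. We have $\tilde S'(x_-)=u_-+t\epsilon^{1+\alpha}$ and $\tilde S''<3$. For large $N$ the preimage of $u_+$ does not move. Hence
\[
|\tilde\mu(A)-\mu(A)|\ge t\epsilon^{1+\alpha}/3 .
\]

The sequence $v(n)=e^{-inu_-}(\tilde\psi-\psi)(n)$ has $O(N\epsilon)$ nonzero terms, each of size $O(tN\epsilon^{2+\alpha})$. Because $N\epsilon^2\le1$, its first differences are $O(t\epsilon^{1+\alpha})$. Apply Cauchy--Schwarz with the weight $1+(N\epsilon)^2|e^{iu}-1|^2$, and then Parseval's identity. This gives $\int_{-\pi}^\pi|\hat v|\,du\le CtN\epsilon^{2+\alpha}$.

Van der Corput's test \cite[Theorem~2.2]{GK} states that if $s\le\phi''\le3s$ on an interval of length $N$, with $s>0$, then $|\sum e^{i\phi(n)}|\le C(Ns^{1/2}+s^{-1/2})$ over the integers of that interval. With $s=1/N$, it bounds the transforms of $\psi$ and $\tilde\psi$ by $C\sqrt N$. Therefore
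\[
|\tilde\nu_N(A)-\nu_N(A)|\le CN^{-1/2}\,tN\epsilon^{2+\alpha}=C\eta\,t\epsilon^{1+\alpha}
\]
for large $N$, with $C$ independent of $\eta$. Fix $\eta$ with $C\eta\le1/6$. The errors for $S$ and $\tilde S$ then differ by at least $t\eta^{1+\alpha}\Delta_N/6$. For large $N$ this exceeds $2j\omega_N$, which is a contradiction.

(b) Fix $k\in\Z$. The quantity $\nu_N(e^{iku_1})$ is the sum $N^{-d}\sum e^{i\Phi}$ over $X_{(k,0,\dots,0)}$, with $T=S$. Since $S\in C^2$, its phase is $k\partial_1S(x)+o(1/N)$ uniformly. The midpoint rule for a $C^1$ function has error $o(1/N)$. The region $\Omega_{(k,0,\dots,0)}$ omits two layers of width $|k|/(2N)$. So, with $\Sigma=\Omega\cap\{x_1\in\{0,1\}\}$,
\[
N(\nu_N-\mu)(e^{iku_1})\longrightarrow-\frac{|k|}2\int_\Sigma e^{ik\partial_1S}.
\]
By Lemma~\ref{lem:smooth} the left side is $O(1+k^2)$, uniformly in $N$.

Take a nonzero smooth $\theta(u_1)$ with $0\le\theta\le\one_I$. For $s\notin I$ write $\theta(u)=4\sin^2(\frac{u-s}2)\,g(u)$ with $g$ smooth. Summing by parts twice gives $\sum_k|k|\hat\theta(k)e^{iks}=-2\hat g(0)$. By dominated convergence,
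\[
N\nu_N(A)\ge N\nu_N(\theta)\longrightarrow\frac1{8\pi}\int_\Sigma\int_I\frac{\theta(u)}{\sin^2\big((u-\partial_1S(x))/2\big)}\,du\,dx>0 .\qedhere
\]
\end{proof}

\section{Discussion}
On a transversal bin, the error of the wave function method is at most a constant times the grid spacing once the Hessian is Lipschitz. For the discrete time transform, Theorem~\ref{thm:sharp} shows that no smaller H\"older exponent suffices. It also shows that extra smoothness cannot remove the $1/N$ leakage from the boundary of the cube.

Some condition on the bin is necessary. For $S=0$ and $A=\{u_1\ge0\}$ one has $\mu(A)=1$ and $\nu_N(A)=\frac12$. Our constants are not claimed to stay bounded as transversality degenerates. We also make no claim about the unpadded transform when $\partial A$ meets $\nabla S(\partial\Omega)$, where opposite faces of the cube can interact.

\appendix
\section{Proof of Lemmas}\label{app}
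\subsection{Proof of Neighborhood Lemma}
Let $X=\{x\in\Omega:\nabla S(x)=u_0\}$. For $x_0\in X$, let $x'$ be the coordinates along the face through $x_0$, and put $H=\partial_{x'}\nabla S(x_0)$. The rank condition says that $D\gamma(u_0)$ has rank $m$ and that $H$ is injective on $\mathcal V$. So (1) holds for small $\kappa$ and $\sigma$ and a small cube $Q$ centered at $x_0$.

Choose $m$ of the coordinates $x'$ in which the derivative of $\gamma\circ\nabla S$ at $x_0$ is invertible. Suppose that $Q$ is small and that $D\gamma$ is close to $D\gamma(u_0)$ on all of $\R^d$. In these coordinates, the derivative of $\gamma(\nabla S(x)-v)$ then differs from that invertible matrix by less than half its least singular value. The map is therefore injective on each slice of $Q$, with Jacobian bounded below. Fubini's theorem gives (2).

Cover $X$ by finitely many of the cubes $\frac12Q$, and take the least $\sigma$. Let $\gamma_1$ be the affine Taylor polynomial of $\gamma$ at $u_0$. Replace $\gamma$ by $\gamma_1+\varphi((u-u_0)/t)(\gamma-\gamma_1)$, where $\varphi\in C_c^\infty$ equals one near zero. This leaves $\gamma$ unchanged near $u_0$ and makes $D\gamma-D\gamma(u_0)=O(t)$ everywhere. For small $t$, (2) now holds on every cube. Moreover the orthogonal projection $\Pi(u)$ onto $\ker D\gamma(u)$ is within $\sigma/2$ of $\Pi(u_0)$.

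If $k\notin\Gamma_\sigma$, then $|\Pi(u)k|\ge\sigma|k|/2$. The field $V=\Pi(u)k/|\Pi(u)k|^2$ and its derivatives are $O(1/|k|)$. It satisfies $V\cdot k=1$ and annihilates $g\circ\gamma$ for every smooth $g$. Repeated integration by parts along $V$ bounds the $k$th coefficient of $\theta\,g(\gamma)$ by $C_{\theta,j}\|g\|_\infty|k|^{-j}$. Now approximate $\one_E$ boundedly and almost everywhere by smooth $g$. Preimages of null sets under the submersion $\gamma$ are null, so (3) follows.

Choose the $\chi_i$ with sum one near $X$. For small $c$ there is a smooth $\chi_*$ that vanishes near $X$ and equals one within distance $c$ of $\supp\chi_0$. The compact set $\nabla S(\Omega\cap\supp\chi_*)$ misses $u_0$, hence also a small ball $W$ on which $\gamma$ was not changed. If $u_0\notin\nabla S(\partial\Omega)$, all the cubes lie in the interior of $\Omega$, and $\chi_0=1$ on $\partial\Omega$. This proves (4).\qed

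\subsection{Proof of Smooth Symbol Lemma}
Consider $(b\psi)(n+k)-e^{ik\cdot\nabla S(y_n)}(b\psi)(n)$. If $y_n$ and $y_{n+k}$ both lie in $\Omega$, it is $O(|k|^2/N)$ by Taylor's formula. If exactly one does, it is $O(1)$, and this happens for $O(|k|N^{d-1})$ values of $n$. Otherwise it is zero. Its $\ell^p$ norm is thus $O(|k|^2N^{-1/p})$. Multiplying by $\hat g(k)$ and summing gives the first bound.

The second bound follows from the first, applied with $p=1$ and the constant function $1$, and from the Riemann sum estimate for the Lipschitz function $b\,g(\nabla S)$. Taking $b=1$ gives the claim for $\nu_N$. For $g=e^{ik\cdot u}$, the terms with $l\ne0$ in \eqref{eq:auto} involve only those $y_n\in\Omega$ for which $y_{n+k}\notin\Omega$, each for at most one $l$. Their sum is $O(|k|/N)$, which gives the claim for $\nu_{N,M}$.\qed

\subsection{Proof of Kernel Lemma}
Choose a smooth $\tilde\zeta$ supported in the interior of $\mathcal K$ and equal to one on $\supp\zeta$. Write
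\[
\tilde\zeta(\xi/\lambda)q(x',\xi)=\int\check q(x',v)e^{-i\xi\cdot v}\,dv .
\]
Integration by parts gives $|\check q(x',v)|\le C\omega Z^{d+1}\lambda^d(1+\lambda|v|)^{-d-1}$, uniformly in $x'$. The sum in the lemma equals $\int\check q(x',v)G(\nabla S(x)-v)\,dv$. Insert the bound on $\check q$, and integrate first in $x'$ and then in $v$. For the last assertion, take $q=i\xi_j$ and apply the result to all translates of $G$.\qed

\subsection{Proof of Decay Lemma}
We may assume $x''\in Q''$. By the chain rule and the bound $[\partial_jG]\le C\lambda[G]$, it suffices to show that
\[
\Big|\int b(x')G(\nabla S(x))\,dx'\Big|\le C\lambda^{-\alpha}[G]
\]
for $b$ supported in $\frac12Q'$ with $\|b\|_{C^{0,\alpha}}\le1$. For bounded $\lambda$ this is immediate.

For large $\lambda$, let $T_0=S_{1/\lambda}$, and let $b_0$ be a mollification of $b$ at scale $1/\lambda$. It is supported in $Q'$. Both $|b-b_0|$ and $\lambda|\nabla T_0-\nabla S|$ are $O(\lambda^{-\alpha})$. Apply Lemma~\ref{lem:kernel} to $q=b-b_0e^{i\xi\cdot(\nabla T_0-\nabla S)}$ with $Z=1$. Up to an error $C\lambda^{-\alpha}[G]$, our integral equals
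\[
\sum_k\hat G(k)\int b_0\,e^{ik\cdot\nabla T_0}\,dx' .
\]
By Lemma~\ref{lem:nbhd}(1), $|\nabla_{x'}(\xi\cdot\nabla T_0)|\ge2\kappa|\xi|$ on $Q'\times\lambda\mathcal K$. Let $V$ be this gradient divided by its squared length. One integration by parts replaces $b_0$ by $i\operatorname{div}_{x'}(b_0V)$. The field $V$ is homogeneous of degree $-1$ in $\xi$, and $|\nabla b_0|+|\nabla^3T_0|\le C\lambda^{1-\alpha}$. So $q=i\operatorname{div}_{x'}(b_0V)\,e^{i\xi\cdot(\nabla T_0-\nabla S)}$ satisfies the hypothesis of Lemma~\ref{lem:kernel} with $\omega=C\lambda^{-\alpha}$ and $Z=1$.\qed

\subsection{Proof of Localization Lemma}
If $r$ exceeds a small constant, the claim follows from $\|F\|_\infty\le C$ and Cauchy--Schwarz. Otherwise tile $\R^d$ by cubes $U$ of side $r$, and keep those that meet $\Omega\cap\frac34Q$. They lie in $Q$. Let $\varphi_U$ be a smooth bump at scale $r$ that equals one within distance $2r$ of $U$ and is supported within distance $3r$. Put $v_U=\varphi_Ub\psi_{T_1}$.

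The frequencies of $F$ satisfy $|k|/N\le2r$, so $F(D)(b\psi_{T_1})=F(D)v_U$ on $U$. The contribution of $U$ is therefore at most $Cr^{d/2}\|F(D)v_U\|_2$, which is always $O(r^d)$. Hence the cubes within distance $4r$ of $\partial\Omega$ contribute $O(r)$ in total.

For any other cube, let $u_U$ be the value of $\nabla S$ at its center. Up to a constant of modulus one, the sequence $e^{-in\cdot u_U}v_U(n)$ samples $\varphi_Ub\,e^{iN(T_1-u_U\cdot x)}$ on the whole lattice. On the support of this function, $|\nabla T_1-u_U|\le Cr$. Its second derivatives are thus $O(r^{-2}+N+N^2r^2)=O(N^2r^2)$, and the second differences of the sequence are $O(r^2)$.

Since $u_U$ lies in the compact subset $\nabla S(\Omega)$ of $(-\pi,\pi)^d$, we have $|u-u_U|^4\le C\sum_j|e^{i(u-u_U)_j}-1|^4$ on $[-\pi,\pi]^d$. Parseval's identity gives
\[
N^{-d}\int_{[-\pi,\pi]^d}\big(1+|u-u_U|/r\big)^4|\hat v_U(u)|^2\,du\le Cr^d .
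\]
By \eqref{eq:F} and the Lipschitz continuity of $\rho$,
\[
|F(u)|\le Cw_r(u)\le Cw_r(u_U)\big(1+|u-u_U|/r\big)^2 .
\]
So the contribution of $U$ is at most $Cr^dw_r(u_U)\le C\int_Uw_r(\nabla S)\,dx$. Summing over $U$ and applying \eqref{eq:weight} completes the proof.\qed

\end{document}
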